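\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Regret Proof for Federated Combinatorial\\ Multi-Agent Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the regret theorem of Fourati, Alouini, and Aggarwal for federated combinatorial bandits. Their algorithm turns a resilient offline $(\alpha-\epsilon)$-approximation with $\tO(\psi\epsilon^{-\beta})$ queries and error sensitivity $\delta$ into an online algorithm for $m$ communicating agents, with $\alpha$-regret $\tO\big(m^{-\frac{1}{3+\beta}}\delta^{\frac{2}{3+\beta}}\psi^{\frac{1}{3+\beta}}T^{\frac{2+\beta}{3+\beta}}\big)$. Earlier arguments follow the event that every estimate along a run is accurate, and either condition on it or couple two runs until it fails. We use instead one inequality between the law of a single estimate and its truncation. The proof needs no good event for the run, no union bound, no coupling, and no case analysis over the complexity of the offline algorithm. It applies to the original tuning, gives an explicit constant, and removes one of the two original conditions on the horizon.
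\end{abstract}

\section{Introduction}

In a combinatorial \textit{multi-armed bandit}, an agent repeatedly chooses a set of arms. Under \textit{bandit feedback} it sees one noisy reward for the whole set. There are usually too many sets to try, so a common strategy lets an offline approximation algorithm decide which ones to examine. Its value queries are answered with empirical means, and its output is played for the rest of the horizon \citep{nie2023}.

In the federated version, several agents sample each queried set and a server averages their observations. \citet{fourati2024} introduced an algorithm of this kind, C-MA-MAB. Their main result, Theorem~5.3, shows that a resilient $(\alpha-\epsilon)$-approximation gives sublinear regret at the factor $\alpha$ itself, and that this regret decreases with the number of communicating agents.

The difficulty in proving it is a mismatch of quantifiers. Resilience concerns an oracle that is fixed in advance and is accurate on \emph{every} set. Empirical means are accurate only with high probability, and the queried sets depend on the random choices of the offline algorithm. Conditioning on the accuracy of those estimates can bias these choices, so the offline guarantee does not apply directly. \citet{aggarwal2026} handles this, for one agent, by coupling the real run with a run on a clipped oracle.

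We observe that it is enough to look at one estimate. Let $P_S$ be the law of the empirical mean for a set $S$, and let $Q_S$ be this law restricted to the confidence interval and normalized. Hoeffding's inequality gives
\[
P_S\ \ge\ (1-1/T)\,Q_S .
\]
Since rewards are nonnegative, an algorithm with $N$ queries earns under $P$ at least $(1-1/T)^N$ times what it earns under $Q$. Under $Q$ every answer is accurate, and resilience applies as stated. The resulting loss is at most one extra round of regret per query, which the exploration cost absorbs.

\textbf{Contributions:} We prove the theorem of \citet{fourati2024} for all parameter values and any number of agents, using only Hoeffding's inequality. The complete proof is in Section~\ref{sec:analysis}. The failure probability needs no separate analysis, and this makes the original condition $T\ge\psi m$ unnecessary. One substitution replaces the two three-case calculations of the original proof. It also lowers the horizon exponent in the communication bound from $\frac{\beta}{1+\beta}$ to $\frac{\beta}{3+\beta}$. The algorithm and the regret rate are due to \citet{fourati2024}.

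\begin{table}[t]
\centering\small
\begin{tabular}{lcll}
\toprule
Analysis & Agents & Inaccurate estimates handled by & Conditions\\
\midrule
\citet{fourati2024} & $m$ & good event and union bound & $T\ge\max\{\psi m,T_0\}$, $\gamma\in\{0,1\}$\\
\citet{aggarwal2026} & $1$ & coupling with a clipped oracle & $T\ge\max\{2,\psi\}$, $\psi,\delta\ge1$\\
This paper & $m$ & $P_S\ge(1-1/T)Q_S$ & $T\ge\max\{2,T_0\}$\\
\bottomrule
\end{tabular}
\caption{\small Three analyses of the same regret exponents. Here $T_0=\psi m^{\frac{1+\beta}{2}}/\delta^{1+\beta}$, and $\beta,\gamma,\psi,\delta$ are as in Definition~\ref{def:resilient}.}
\label{tab:comparison}
\end{table}

\section{Problem Statement}\label{sec:problem}

Let $\Omega$ be a set of $n$ base arms and let $\mathbb S\subseteq2^\Omega$ be the family of allowed actions. There are $m'\ge1$ agents, of which $m\ge 1$ report to a server in each communication round. At each time $t=1,\dots,T$, agent $i$ plays some $S_{i,t}\in\mathbb S$. Every play of $S$, by any agent, returns a fresh independent sample from a fixed distribution on $[0,1]$ with mean $f(S)$. No structure is assumed on $f$ or on $\mathbb S$.

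Let $S^\star$ maximize $f$ over $\mathbb S$. For $\alpha\in(0,1]$, the expected cumulative $\alpha$-regret of agent $i$ is
\begin{equation}\label{eq:regret}
\E[\mathcal R_i(T)]=\alpha Tf(S^\star)-\E\sum_{t=1}^Tf(S_{i,t}).
\end{equation}
It never exceeds $T$. Logarithms are natural, and $\tO$ hides logarithmic factors.

\section{Related Work}

Table~\ref{tab:comparison} compares our analysis with the two closest ones.

\textbf{Conditioning on a Good Event:} \citet{nie2023} introduced the black-box explore-then-commit reduction for one agent and a fixed query budget. We keep their way of charging exploration rounds. \citet{fourati2024} extended the reduction to several agents and to budgets that depend on $\epsilon$. Their proof bounds the number of queries in three cases, bounds the probability of a good event, bounds the conditional regret in three cases, and finally shows that the bad event contributes a lower-order term. The condition $T\ge\psi m$ enters in that last step. We use none of their lemmas.

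\textbf{Coupling with a Clipped Oracle:} The closest argument we know is that of \citet[Remark~5.15 and Theorem~6.5]{aggarwal2026}. It treats one agent, retunes the parameters to allow any $\gamma\ge0$, and caches repeated queries. Avoiding the conditioning step by passing to an oracle that is always accurate already appears there. A coupling proof constructs two runs on one probability space, shows that they agree until an inaccurate answer occurs, bounds the probability of such an answer over adaptively chosen queries, and pays for the disagreement. Our simplification is to replace these four steps with monotonicity of the integral.

\textbf{Comparing Transcript Probabilities:} Bounding the probability of each real transcript from below by a multiple of its ideal probability is a known device in cryptography. It is the basis of the H-coefficient technique \citep{patarin2008,chen2014} and of the short proof of \citet{bernstein2005}. Lemma~\ref{lem:estimation} applies that idea to bandit estimates. Drawing all answers before a run begins is also standard, as in the reward tapes of \citet{slivkins2019}.

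\section{Combinatorial MA-MAB Framework}

We recall the definitions and the algorithm of \citet{fourati2024}.

\subsection{Offline Resilient-Approximation}

\begin{definition}[$\xi$-controlled estimation]
A function $\bar f:\mathbb S\to\mathbb R$ is a $\xi$-controlled estimation of $f$ if $\max_{S\in\mathbb S}|\bar f(S)-f(S)|\le\xi$.
\end{definition}

\begin{definition}[Resilient approximation]\label{def:resilient}
Let $\beta,\gamma\ge0$ and $\psi,\delta>0$. A possibly randomized algorithm $\A(\epsilon)$ is an $(\alpha,\beta,\gamma,\psi,\delta)$-resilient approximation if the following holds for every $\xi\ge0$ and every $\xi$-controlled estimation $\bar f$. With $\bar f$ as its oracle, the algorithm makes at most $\psi\epsilon^{-\beta}\log^\gamma(1/\epsilon)$ queries and returns $\Theta\in\mathbb S$ with
\begin{equation}\label{eq:resilient}
\E[f(\Theta)]\ge(\alpha-\epsilon)f(S^\star)-\delta\xi .
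\end{equation}
The expectation is over the coins of the algorithm. When $\beta=\gamma=0$, the value $\epsilon=0$ is allowed and the budget is $\psi$.
\end{definition}

\begin{remark}\label{rem:repeat}
The oracle in this definition is a function, so a set has only one answer. We therefore let $\A$ store its answers and never submit a set twice. This does not change its output on any oracle $\bar f$. Appendix~\ref{app:repeat} treats the variant in which repeated queries are resampled, and shows that some such convention is necessary.
\end{remark}

\subsection{Offline-to-Online Multi-Agent Framework}

Algorithm~\ref{alg:main} has two parameters: the number $r$ of plays per agent per query (written $r_i^\star$ in the original paper) and the offline accuracy $\epsilon^\star$. They are given by
\begin{align}
r&=\lceil x\rceil, &
x&=\frac1m\left(\delta\sqrt{\log T}\Big(\frac{Tm}{\psi}\Big)^{\frac1{1+\beta}}\right)^{\frac{2+2\beta}{3+\beta}},\label{eq:r}\\
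\epsilon^\star&=\eta\,\mathbf 1_{\{\beta>0\text{ or }\gamma>0\}}, &
\eta&=\Big(\frac{\psi r}{T}\Big)^{\frac1{1+\beta}}.\label{eq:eps}
\end{align}
We take $T\ge2$ throughout, since for $T=1$ we get $r=0$ and the algorithm is undefined.

\begin{algorithm}[t]
\caption{C-MA-MAB \citep{fourati2024}}\label{alg:main}
\begin{algorithmic}
\STATE The server computes $r$ and $\epsilon^\star$ from \eqref{eq:r} and \eqref{eq:eps}, and launches $\A(\epsilon^\star)$.
\WHILE{$\A(\epsilon^\star)$ asks for the value of a set $A$}
\STATE The server announces $A$ and picks $m$ agents at random.
\STATE Every agent plays $A$ for $r$ rounds, and the chosen agents report their mean rewards.
\STATE The server answers the query with the average of these $m$ reports.
\ENDWHILE
\STATE Every agent plays the output $\Theta$ of $\A(\epsilon^\star)$ until time $T$.
\end{algorithmic}
\end{algorithm}

Let $N$ be the query budget of $\A(\epsilon^\star)$, rounded down to an integer. If time runs out during exploration, we define $\Theta$, for the analysis only, by letting exploration continue past time $T$.

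\section{Theoretical Analysis}\label{sec:analysis}

We bound the cost of the queries, then the value of the output, and then the regret. All bounds are expressed through one scale $\rho$, the target regret per round. Define
\begin{equation}\label{eq:rho}
\rho=\Big(\frac{\delta^2\psi\log T}{mT}\Big)^{\frac1{3+\beta}},\qquad
L=\max\Big\{1,\log\frac1\rho\Big\}^{\gamma},\qquad
\xi=\sqrt{\frac{\log T}{mr}},\qquad
T_0=\frac{\psi m^{\frac{1+\beta}2}}{\delta^{1+\beta}} .
\end{equation}

\subsection{Communication Analysis}

Each query takes one communication round and $r$ time steps.

\begin{lemma}\label{lem:communication}
If $T\ge\max\{2,T_0\}$ and $\rho<1/2$, then
\[
\epsilon^\star\le2\rho,\qquad \delta\xi\le\rho,\qquad N\le\psi\rho^{-\beta}L,\qquad Nr\le2LT\rho .
\]
\end{lemma}

\begin{proof}
Substituting $\delta^2\log T=\rho^{3+\beta}Tm/\psi$ into \eqref{eq:r} gives
\begin{equation}\label{eq:x}
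x=\frac{T\rho^{1+\beta}}{\psi}=\frac{\delta^2\log T}{m\rho^2}.
\end{equation}
Eliminating $\rho$ gives $x^{3+\beta}=(T/T_0)^2(\log T)^{1+\beta}$. Hence $x\ge\log2>1/2$, and so $x\le r\le2x$. By \eqref{eq:x},
\[
\delta\xi=\rho\sqrt{x/r}\le\rho
\qquad\text{and}\qquad
\epsilon^\star\le\eta=\rho\,(r/x)^{\frac1{1+\beta}}\in[\rho,2\rho]\subset(0,1).
\]
The query budget is $\psi\eta^{-\beta}\log^\gamma(1/\eta)$, a formula that is also correct when $\beta=\gamma=0$. Therefore $N\le\psi\rho^{-\beta}L$. Multiplying by $r\le2T\rho^{1+\beta}/\psi$ gives the last claim.
\end{proof}

\subsection{Estimation Analysis}

We use the inequality of \citet{hoeffding1963}: the average of $s$ independent variables in $[0,1]$ differs from its expectation by more than $u$ with probability at most $2e^{-2su^2}$.

\begin{lemma}\label{lem:estimation}
The set $\Theta$ in Algorithm~\ref{alg:main} satisfies
\[
\E[f(\Theta)]\ge(\alpha-\epsilon^\star)f(S^\star)-\delta\xi-N/T .
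\]
\end{lemma}

\begin{proof}
Given the past, the answer to a query $S$ is the average of $mr$ fresh rewards of $S$. Call its law $P_S$. By Hoeffding's inequality, $P_S$ gives the interval $[f(S)-\xi,f(S)+\xi]$ mass at least $1-2/T^2\ge1-1/T$. The normalized restriction $Q_S$ of $P_S$ to this interval therefore satisfies
\begin{equation}\label{eq:domination}
P_S\ge(1-1/T)\,Q_S\qquad\text{as measures.}
\end{equation}

Let $v\in[0,1]$ be the expectation of $f(\Theta)$ when the answers are drawn from $Q$ instead of $P$. No set is queried twice, so these answers can be drawn in advance, as a table with independent entries $\bar f(S)\sim Q_S$ that is independent of the coins of $\A$. Every such table is a $\xi$-controlled estimation. Averaging \eqref{eq:resilient} over the table gives $v\ge(\alpha-\epsilon^\star)f(S^\star)-\delta\xi$.

Pad each run with ignored answers so that it has exactly $N$ answers $y_1,\dots,y_N$. For fixed coins, the $j$th query $A_j$ is a function of $y_1,\dots,y_{j-1}$, and $\Theta$ is a function of $y_1,\dots,y_N$. Since $f\ge0$, we can apply \eqref{eq:domination} to each of the $N$ integrals in
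\[
\E[f(\Theta)]
=\E_{\rm coins}\int\!\cdots\!\int f(\Theta)\,P_{A_N}(dy_N)\cdots P_{A_1}(dy_1)
\ \ge\ (1-1/T)^Nv\ \ge\ v-N/T .\qedhere
\]
\end{proof}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:problem}, run C-MA-MAB with an $(\alpha,\beta,\gamma,\psi,\delta)$-resilient approximation. If $T\ge\max\{2,\psi m^{\frac{1+\beta}2}/\delta^{1+\beta}\}$, then every agent $i$ has
\[
\E[\mathcal R_i(T)]\le7LT\rho
=\tO\Big(m^{-\frac1{3+\beta}}\,\delta^{\frac2{3+\beta}}\,\psi^{\frac1{3+\beta}}\,T^{\frac{2+\beta}{3+\beta}}\Big).
\]
\end{theorem}

This contains Theorem~5.3 of \citet{fourati2024}, which assumes in addition that $T\ge\psi m$ and $\gamma\in\{0,1\}$. It covers randomized and adaptive subroutines, as well as agents that are never chosen to report.

\begin{remark}
The hidden factor is exactly $7L(\log T)^{\frac1{3+\beta}}$. By \eqref{eq:x} and $x>1/2$, we have $\rho^{-(1+\beta)}<2T/\psi$. Hence $L\le\log^\gamma(2T)$ whenever $\psi\ge1$.
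\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The regret is at most $T$, so we may assume $\rho<1/2$. Agent $i$ plays $\Theta$ in all but at most $Nr$ rounds, and $f$ takes values in $[0,1]$. Thus $\sum_{t=1}^Tf(S_{i,t})\ge Tf(\Theta)-Nr$ on every run. Using \eqref{eq:regret}, then Lemma~\ref{lem:estimation}, and then Lemma~\ref{lem:communication} with $r\ge1$,
\begin{align*}
\E[\mathcal R_i(T)]
&\le T\big(\alpha f(S^\star)-\E[f(\Theta)]\big)+Nr\\
&\le T(\epsilon^\star+\delta\xi)+N(r+1)\\
&\le3T\rho+4LT\rho\ \le\ 7LT\rho .\qedhere
\end{align*}
\end{proof}

\section{Application to Submodular Maximization}

The submodular regret bounds of \citet{fourati2024} come from substituting resilience parameters into their main theorem, so they follow from Theorem~\ref{thm:main} in the same way. When $\beta>0$, the communication bound improves. Under its hypotheses, Lemma~\ref{lem:communication} gives
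\[
N=\tO\Big(\psi^{\frac3{3+\beta}}\big(mT/\delta^2\big)^{\frac\beta{3+\beta}}\Big),
\]
whereas their Lemma~5.1 gives $\tO(\psi T^{\frac\beta{1+\beta}})$.

For example, consider non-monotone submodular rewards with a cardinality constraint $k$. Their Lemma~E.4 gives the \textsc{RandomSampling} algorithm of \citet{buchbinder2017} the parameters $(1/e,2,1,n,4k)$, from which they obtain $\tO(nT^{2/3})$ communication rounds. Substituting the same parameters above gives the following.

\begin{corollary}
Let the subroutine be $(1/e,2,1,n,4k)$-resilient, and suppose $T\ge\max\{2,T_0\}$ and $\rho<1/2$. Then C-MA-MAB uses $\tO\big(n^{\frac35}k^{-\frac45}(mT)^{\frac25}\big)$ communication rounds and has expected $\frac1e$-regret $\tO\big(m^{-\frac15}k^{\frac25}n^{\frac15}T^{\frac45}\big)$.
\end{corollary}

\section*{Conclusion}

The regret theorem for C-MA-MAB follows from two facts. The law of an empirical mean dominates $1-1/T$ times its truncation, so inaccurate estimates cost at most one round per query. The original tuning then makes the approximation loss, the estimation loss, and the exploration cost all $\tO(T\rho)$.

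\begin{thebibliography}{9}

\bibitem[Aggarwal(2026)]{aggarwal2026}
V.~Aggarwal.
Adversarial resilience of Poisson-process submodular maximization over matroids, and full-bandit learning.
arXiv:2608.12134, 2026.

\bibitem[Bernstein(2005)]{bernstein2005}
D.~J. Bernstein.
A short proof of the unpredictability of cipher block chaining.
Manuscript, 2005.

\bibitem[Buchbinder et~al.(2017)]{buchbinder2017}
N.~Buchbinder, M.~Feldman, and R.~Schwartz.
Comparing apples and oranges: Query trade-off in submodular maximization.
\emph{Mathematics of Operations Research}, 42(2), 2017.

\bibitem[Chen and Steinberger(2014)]{chen2014}
S.~Chen and J.~Steinberger.
Tight security bounds for key-alternating ciphers.
In \emph{EUROCRYPT}, 2014.

\bibitem[Fourati et~al.(2024)]{fourati2024}
F.~Fourati, M.-S. Alouini, and V.~Aggarwal.
Federated combinatorial multi-agent multi-armed bandits.
In \emph{International Conference on Machine Learning}, 2024. arXiv:2405.05950.

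\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Nie et~al.(2023)]{nie2023}
G.~Nie, Y.~Y. Nadew, Y.~Zhu, V.~Aggarwal, and C.~J. Quinn.
A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback.
In \emph{International Conference on Machine Learning}, 2023. arXiv:2301.13326.

\bibitem[Patarin(2008)]{patarin2008}
J.~Patarin.
The ``coefficients H'' technique.
In \emph{Selected Areas in Cryptography}, 2008.

\bibitem[Slivkins(2019)]{slivkins2019}
A.~Slivkins.
Introduction to multi-armed bandits.
arXiv:1904.07272, 2019.

\end{thebibliography}

\appendix

\section{Repeated Queries}\label{app:repeat}

This appendix explains the convention in Remark~\ref{rem:repeat} and is not used in the proof. Suppose that a repeated query is answered with fresh samples.

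If the offline guarantee tolerates changing answers, Theorem~\ref{thm:main} still holds. Precisely, suppose Definition~\ref{def:resilient} is satisfied whenever the $j$th query is answered by $\bar f_j$, for any fixed sequence $\bar f_1,\bar f_2,\dots$ of $\xi$-controlled estimations. In the proof of Lemma~\ref{lem:estimation}, draw an independent table $\bar f_j$ for each $j$. Nothing else changes.

If answers are not stored and the guarantee covers only a single function $\bar f$, the regret can be linear. Take two actions $a$ and $b$, with rewards uniform on $[1/2,1]$ and $[0,1/2]$ respectively. Let $\A$ query $a,a,b$. If the two answers for $a$ agree, it returns the action with the larger latest answer. Otherwise it returns the action with the smaller one. On any function $\bar f$ it returns a maximizer of $\bar f$, so it is $(1,0,0,3,2)$-resilient. With fresh samples, the two answers for $a$ differ almost surely and it returns $b$. The $1$-regret is then at least $(T-3r)/2=T/2-o(T)$. Any proof of the theorem therefore needs a convention of this kind.

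\end{document}
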